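\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\B}{\mathcal{B}}
\newcommand{\PBD}{\mathrm{PBD}}

\title{\textbf{\Large Compressed sensing with combinatorial designs:\\ a short proof of the recovery bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In \textit{Compressed sensing with combinatorial designs: theory and simulations}, Bryant, Colbourn, Horsley and \'O Cath\'ain studied matrices with $n$ rows built from pairwise balanced designs and Hadamard matrices. They showed that, when the block sizes are comparable, the largest sparsity at which $\ell_1$-minimisation always succeeds lies between $\frac14\sqrt n$ and $\sqrt{2n}$. We give a short proof from first principles, in which one double count supplies both constants. We also show that the upper bound does not need the block sizes to be comparable.
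\end{abstract}

\section{Overview}

Compressed sensing, as developed by Cand\`es, Romberg and Tao \cite{CRT} and by Donoho \cite{Donoho}, recovers a sparse signal $m$ from a short vector of measurements $\Phi m$ by choosing, among all signals with those measurements, the one of least $\ell_1$-norm. A basic measure of the quality of $\Phi$ is the largest sparsity $t^\star$ for which this never fails.

Bryant and \'O Cath\'ain \cite{BO}, building on the Steiner frames of Fickus, Mixon and Tremain \cite{FMT}, obtained a matrix with $n$ rows from any pairwise balanced design with $n$ blocks (Construction \ref{con} below). They proved that if the block sizes satisfy $K_{\max}\le\sqrt2(K_{\min}-1)$, then all signals of sparsity at most $\frac14\sqrt n$ are recovered. Bryant, Colbourn, Horsley and \'O Cath\'ain added an upper bound and concluded that
\[ \tfrac14\sqrt n\le t^\star\le\sqrt{2n}. \]
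This is Theorem 10 of \cite{BCHO}, and it is the subject of this note. We do not discuss the simulations or the recovery algorithm of that paper.

We know of only one earlier proof, which has two separate halves. For the lower bound, it estimates the Welch bound of $\Phi$ from both sides, deduces that $\Phi$ is a $1$-equiangular frame, and appeals to a quoted theorem on coherence \cite[Theorem 2, Propositions 4 and 9]{BO}. For the upper bound, it rescales columns to build a null vector, passes from the spark to recoverability, and makes a further estimate of the design parameters \cite[Propositions 5, 7 and 9]{BCHO}. This note does the following.

\begin{enumerate}
\item In Section \ref{boundsSec} we prove the whole theorem, in the slightly stronger form $\sqrt{n/15}\le t^\star<\sqrt{2n}-1$. Frames, the Welch bound and the spark do not appear, and no result is quoted. A single identity replaces the parameter estimates of both papers. The recovery step, Proposition \ref{lower}, is the classical coherence argument \cite{DE,GN}, which we write out in full.

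\item In Section \ref{generalSec}, which is not needed for that proof, we allow arbitrary block sizes of at least $2$. We show that the upper bound persists, and that $t^\star+1$ is always within a factor $\frac{16}{7}$ of the second smallest replication number.
\end{enumerate}

\section{Preliminaries}

A \emph{Hadamard matrix of order $r$} is a complex $r\times r$ matrix $H$ whose entries have magnitude $1$ and for which $\frac1{\sqrt r}H$ is unitary. A \emph{pairwise balanced design} $\PBD(v,K,1)$ is a set $V$ of $v\ge2$ \emph{points} with a family $\B$ of subsets, the \emph{blocks}, such that any two distinct points lie in exactly one block and all block sizes belong to the finite set $K$. We write $K_{\min}$ and $K_{\max}$ for the least and greatest members of $K$. The \emph{replication number} $r_x$ is the number of blocks through the point $x$.

\begin{construction}[\cite{BO}]\label{con}
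Take a $\PBD(v,K,1)$ with $n$ blocks and, for each point $x$, a Hadamard matrix $H_x$ of order $r_x$. Form an $n\times r_x$ matrix $\Phi_x$, with rows indexed by the blocks, by placing the rows of $\frac1{\sqrt{r_x}}H_x$ in any order at the blocks through $x$ and zeros elsewhere. Setting the matrices $\Phi_x$ side by side gives an $n\times N$ matrix $\Phi$, where $N=\sum_x r_x$.
\end{construction}

We denote the columns of $\Phi$ by $\varphi_1,\dots,\varphi_N$, and say that those of $\Phi_x$ \emph{belong to} $x$. The columns belonging to one point are orthonormal. If $\varphi_i$ and $\varphi_j$ belong to distinct points $x$ and $y$, their supports share exactly one row, and so $|\varphi_j^*\varphi_i|=1/\sqrt{r_xr_y}$.

A vector is \emph{$t$-sparse} if at most $t$ of its coordinates are non-zero. We say that $\Phi$ has \emph{$(\ell_1,t)$-recoverability} if each $t$-sparse $m\in\mathbb C^N$ is the unique vector of least $\ell_1$-norm with image $\Phi m$. The largest integer $t$ for which this holds is $t^\star$. When $\Phi$ is real, the proofs below apply unchanged to real signals.

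\begin{remark}
The theorem concerns designs with at least two blocks. If $V$ is the only block, then $\Phi$ has a single row and $t^\star=0$, so the lower bound is false. This exclusion is tacit in \cite{BCHO}: the proof of \cite[Proposition 9]{BO}, on which that paper relies, uses $K_{\max}<v$.
\end{remark}

\section{Bounds on performance}\label{boundsSec}

Throughout this section $\Phi$ is obtained from a $\PBD(v,K,1)$ with $n$ blocks by Construction \ref{con}. We first bound $t^\star$ by replication numbers. For the upper bound it is enough to find two sparse signals with the same measurements. (Their difference is, up to scale, the null vector behind \cite[Proposition 7]{BCHO}, but we need not compute it.)

\begin{proposition}\label{upper}
If $x$ and $y$ are distinct points, then $t^\star+1\le\max(r_x,r_y)$.
\end{proposition}

\begin{proof}
Let $e\in\mathbb C^n$ be the standard basis vector indexed by the block through $x$ and $y$. Since $H_x$ is invertible, $e$ is a combination of the $r_x$ columns belonging to $x$. Likewise it is a combination of the $r_y$ columns belonging to $y$. So two distinct $\max(r_x,r_y)$-sparse vectors have image $e$, and they cannot both be recovered.
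\end{proof}

The next proposition is a case of the coherence bound of Donoho and Elad \cite{DE} and Gribonval and Nielsen \cite{GN}, and we use their argument, which goes back to Donoho and Huo \cite{DH}.

\begin{proposition}\label{lower}
If $r$ is the smallest replication number, then $t^\star\ge\lfloor r/2\rfloor$.
\end{proposition}

\begin{proof}
Suppose that $\Phi h=0$ and $h\ne0$. Distinct columns have inner product of magnitude at most $\frac1r$, so $\varphi_j^*\Phi h=0$ gives $|h_j|\le\frac1r\sum_{i\ne j}|h_i|$. Equivalently, $|h_j|\le\frac{1}{r+1}\|h\|_1$ for every $j$. If $m$ has support $S$, the triangle inequality on the coordinates in $S$ gives
\begin{equation}\label{triangle}
\|m+h\|_1-\|m\|_1\ \ge\ \|h\|_1-2\sum_{j\in S}|h_j|.
\end{equation}
The right side is positive whenever $2|S|\le r$, and then $m$ is the unique minimiser.
\end{proof}

It remains to compare the replication numbers with $n$. One count does this in both directions.

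\begin{lemma}\label{count}
If $K_{\max}\le\sqrt2(K_{\min}-1)$, then every replication number $r$ satisfies
\[ \tfrac12r(r+1)\le n\le r(2r-1). \]
\end{lemma}

\begin{proof}
Let $x$ lie in $r$ blocks. Count the ordered pairs $(y,z)$ of points such that no block contains all of $x$, $y$ and $z$. Sorting them first by the blocks joining $x$ to $y$ and $x$ to $z$, and then by the block joining $y$ to $z$, we obtain
\[ \sum_{\substack{B,C\ni x\\ B\ne C}}(|B|-1)(|C|-1)\ =\ \sum_{B\not\ni x}|B|(|B|-1). \]
There are $r(r-1)$ terms on the left and $n-r$ on the right. Every term lies between $(K_{\min}-1)^2>0$ and $K_{\max}^2\le2(K_{\min}-1)^2$, so neither side has more than twice as many terms as the other. Hence $\frac12r(r-1)\le n-r\le2r(r-1)$. Now add $r$.
\end{proof}

Together these give Theorem 10 of \cite{BCHO}.

\begin{theorem}\label{main}
Let $\Phi$ be obtained by Construction \ref{con} from a $\PBD(v,K,1)$ with $n\ge2$ blocks and $K_{\max}\le\sqrt2(K_{\min}-1)$. Then
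\[ \sqrt{n/15}\ \le\ t^\star\ <\ \sqrt{2n}-1. \]
In particular, $t^\star/\sqrt n\in[\frac14,\sqrt2]$.
\end{theorem}

\begin{proof}
By Lemma \ref{count}, all replication numbers are less than $\sqrt{2n}$, so Proposition \ref{upper} gives the upper bound. Let $r$ be the smallest of them. Since $2\le n\le r(2r-1)$, we have $r\ge2$. Proposition \ref{lower} then gives $t^\star\ge1$ and $r\le2t^\star+1$, and therefore
\[ n\le r(2r-1)\le(2t^\star+1)(4t^\star+1)\le 3t^\star\cdot5t^\star. \qedhere \]
\end{proof}

\section{Designs with arbitrary block sizes}\label{generalSec}

The condition on block sizes entered only through Lemma \ref{count}. Without it, one point may lie in far fewer blocks than all the others, which makes Proposition \ref{lower} weak. We show that one such point does little harm.

\begin{proposition}\label{general}
Let $\Phi$ be obtained by Construction \ref{con} from a $\PBD(v,K,1)$ with $n$ blocks and $K_{\min}\ge2$. Let $p$ be a point of smallest replication number, and let $r=\min_{y\ne p}r_y$. Then
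\[ \tfrac7{16}r\ \le\ t^\star+1\ \le\ r\ <\ \sqrt{2n}. \]
\end{proposition}

\begin{proof}
The middle inequality follows from Proposition \ref{upper}. For the last, $K_{\min}\ge2$ implies $r\le v-1$, so we can list $r$ points other than $p$. The $i$th of them lies in at least $r-(i-1)$ blocks that contain none of its predecessors. Summing over $i$ gives $n\ge\frac12r(r+1)$.

For the first inequality, suppose that $\Phi h=0$ and $h\ne0$. Let $P$ index the columns belonging to $p$, and put $b=\sum_{i\notin P}|h_i|$. For $j\in P$, the equation $\varphi_j^*\Phi h=0$ gives $|h_j|\le b/\sqrt{r_pr}$. In particular $b>0$.

Next let $\varphi_j$ belong to a point $y\ne p$. Obtain $\psi$ from $\varphi_j$ by replacing its entry at the block through $p$ and $y$ with $0$. Then $\psi^*\varphi_i=0$ for $i\in P$, and
\[ |\psi^*\varphi_i-\delta_{ij}|\le\tfrac1r\qquad\text{for } i\notin P. \]
Indeed, if $\varphi_i$ belongs to $y$, we have removed one term of magnitude $1/r_y$ from the sum $\varphi_j^*\varphi_i=\delta_{ij}$. Otherwise $\psi^*\varphi_i$ has at most one non-zero term, of magnitude at most $1/r$. So $\psi^*\Phi h=0$ gives $|h_j|\le b/r$.

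Finally, let $S$ be a set of $t$ coordinates, of which $s\le r_p$ lie in $P$, and put $\sigma=\sqrt{s/r}$. Then $s/\sqrt{r_pr}\le\sigma$, and the right side of \eqref{triangle} is at least
\[ b-\sum_{j\in S\cap P}|h_j|-2\sum_{j\in S\setminus P}|h_j|
\ \ge\ b\Bigl(1-\sigma+2\sigma^2-\frac{2t}r\Bigr)
\ \ge\ b\Bigl(\frac78-\frac{2t}r\Bigr). \]
This is positive for every integer $t<\frac7{16}r$. Hence $t^\star+1\ge\frac7{16}r$.
\end{proof}

\begin{example}
On $2q+1$ points, take two blocks of size $q+1$ meeting in $p$, and make each of the $q^2$ remaining pairs a block. Then $n=q^2+2$, $r_p=2$ and $r=q+1$. Some pairs of columns have inner product of magnitude $1/\sqrt{2(q+1)}$, so the coherence bound guarantees recovery only up to sparsity of order $n^{1/4}$. Proposition \ref{general} shows that $t^\star$ has order $\sqrt n$.

On the other hand, the design with one block of size $v-1$ and $v-1$ blocks of size $2$ has $n=v$ and $r=2$, so $t^\star\le1$. The lower bound in Theorem \ref{main} therefore does require some condition on the design.
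\end{example}

\end{document}
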